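# Worst-case optimality of Benders' partitioning among linear and semidefinite master problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives lower bounds on the size of master problems for mixed-variables programming problems of the form

$$\max\{c^Tx+f(y)\mid Ax+F(y)\le b,\ x\in\mathbb R^p,\ y\in S\},\tag{1.1}$$

where $S\subset\mathbb R^q$ and $A$ has $m$ rows. Sign restrictions on $x$, if any, are counted among the rows.

The partitioning theorem of Benders [3] removes $x$ from (1.1), at the price of one constraint for each extreme halfline of a cone of multipliers. One may also remove only $j$ components of $x$ and leave the other $r=p-j$ in the master problem. For a feasibility problem this produces $O(m^{j+1})$ constraints.

Continuous variables are kept in the master in the multicut method of Birge and Louveaux [6], in its aggregated versions (see Biel and Johansson [5]) and in the partial decomposition of Crainic, Hewitt, Maggioni and Rei [8]. They need not be components of $x$. For separable problems, $r$ well-chosen variables give about $m^{(p+1)/(r+1)}$ constraints, so half of the variables can be removed at quadratic cost. We ask whether the partitioning theorem can be improved in this way in general.

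It cannot, even in fixed dimension and with semidefinite constraints. For every $p$ we find a $q=O(p^4)$ with the following property. For every prime $n>p$ there is a system $Ax\le By$ with $m=(p+1)n$ rows such that, for all $j=1,\dots,p$, partitioning off $j$ variables gives

$$n^{j+1}+(p-j)n\tag{1.2}$$

inequalities, while every linear or semidefinite description of the feasible vectors $y$ with $p-j$ auxiliary variables has size at least

$$n^{j+1}-j(p-j)\,n^j.\tag{1.3}$$

The ratio of these numbers tends to one as $n/p^2\to\infty$. For a suitable finite $S$, the bound (1.3) also applies to the constraints needed to solve a single problem, provided that they are valid independently of $S$.

A second construction, for linear masters only, treats problems with far fewer master variables than continuous ones. For each $\varepsilon>0$ it gives systems with $N$ continuous variables and $(\log N)^{O(1)}$ master variables for which every linear description of polynomial size has at least $(1-\varepsilon)N$ variables.

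The strongest earlier bound that we know for a prescribed number $r$ of auxiliary variables comes from counting faces, as in Goemans [13] and Gillis and Glineur [12]. Each facet of the projection is determined by at most $r+1$ inequalities of a linear description. For fixed $p$ this yields at best $\Omega(m^{(p+1)/(r+1)})$, whereas (1.3) shows that the true exponent is $p-r+1$. Bounds that allow arbitrarily many variables, such as those of Fiorini et al. [11], Lee, Raghavendra and Steurer [15] and Padrol [18], cannot exceed $m$ here, because the given system is itself a description of size $m$. Cevallos, Weltge and Zenklusen [7] study the different question of how many integer variables are needed.

The main idea is to let $y$ consist of polynomials of bounded degree. Any bounded number of right-hand sides can then be prescribed independently, although $q$ does not grow with $m$. On a bounded set of rows, a master that is too small forces part of $A$ to be the sum of a matrix of low rank and a sparse matrix. A suitable choice of $A$ rules this out.

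Several tools come from earlier work. The factorization method is due to Yannakakis [21], and its semidefinite form to Gouveia, Parrilo and Thomas [14] and to [11]. Nonnegative polynomials with prescribed zeros were used against semidefinite representations by Fawzi [10] and Averkov [2]. Our condition on $A$ is a version of Valiant's matrix rigidity [20]; see also Alon, Panigrahy and Yekhanin [1] and, for its relation to sparse factorizations, Dvir, Golovnev and Weinstein [9].

## 2 Preliminaries

We use the elementary theory of polyhedra and the following duality theorem [4]: a semidefinite program that is strictly feasible and bounded has the same value as its dual, and the dual value is attained. We write $[n]=\{1,\dots,n\}$ and $\langle X,Y\rangle=\operatorname{tr}XY$.

Throughout, $K\ne\mathbb R^q$ is a rational polyhedral cone in $\mathbb R^q$ with nonempty interior. It is the set of all $y$ for which the subproblem is feasible. We use the following terms.

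(a) A *master of type $(r,M)$* is a set
$$Q=\{(y,z)\in\mathcal E\mid \mathcal A(y,z)\succeq0\},\tag{2.1}$$
where $\mathcal E$ is an affine subspace of $\mathbb R^q\times\mathbb R^r$ and $\mathcal A$ is an affine map into the real symmetric matrices of order $M$. The master is *linear* if $\mathcal A$ is diagonal. It then has $M$ linear inequalities.

(b) The master is *valid* if its projection on the $y$-space contains $K$, and *exact* if the projection equals $K$. It *excludes* a set $S$ if the projection does not meet $S$.

(c) The number $\beta_{\rm sd}(K,r)$ is the least $M$ such that every finite set $S\subset\mathbb Z^q\setminus K$ is excluded by some valid master of type $(r,M)$. The number $\beta(K,r)$ is defined in the same way with linear masters.

Thus $\beta_{\rm sd}\le\beta$, and these numbers are lower bounds for the sizes of exact semidefinite and exact linear masters, respectively. In (c) the master may depend on $S$. We therefore need a limiting form of the factorization theorem of [11, 14, 21].

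**Lemma 2.1.** Let $\varphi_1\ge0,\dots,\varphi_H\ge0$ be the facet inequalities of $K$. Let $\mathcal V\subset K$ be finite, and let $L$ be the space of restrictions of linear forms to $\mathcal V$. If $\beta_{\rm sd}(K,r)\le M$, there are positive semidefinite matrices $X_h$ and $Y(v)$ of order $M$ such that

$$\langle X_h,Y(v)\rangle=\varphi_h(v)\qquad(h\in[H],\ v\in\mathcal V),\tag{2.2}$$

and such that the space $W$ of functions on $\mathcal V$ spanned by $L$ and the entries of $Y$ satisfies

$$\dim(W/L)\le r.\tag{2.3}$$

If $\beta(K,r)\le M$, the matrices can be taken diagonal.

*Proof.* Take an integer point $g$ in the interior of $K$, and scale the forms so that $\varphi_h(g)=1$. Take integer points $y^h$ with $\varphi_h(y^h)=0$ and $\varphi_l(y^h)>0$ for $l\ne h$. For each positive integer $\lambda$, choose a valid master $Q$ of type $(r,M)$ that excludes the $H$ points $\lambda y^h-g$. The objects constructed below depend on $\lambda$.

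The projection $K'$ of $Q$ is convex. Hence there are nonzero linear forms $\psi_h$ with $\psi_h\ge\psi_h(\lambda y^h-g)$ on $K'$. Being bounded below on the cone $K$, the form $\psi_h$ is nonnegative there. After scaling, it is a convex combination of the $\varphi_l$. Put $\gamma_h=-\inf_{K'}\psi_h$. Since $0\in K'$,

$$0\le\gamma_h\le1-\lambda\psi_h(y^h)\le1.$$

In particular $\psi_h(y^h)\le1/\lambda$, so $\psi_h\to\varphi_h$ as $\lambda\to\infty$.

Let $U$ be the range of $\mathcal A$ at a relative interior point of $Q$. The range of $\mathcal A$ lies in $U$ at every point of $Q$, and hence on the affine hull of $Q$. Restrict the variables to this affine hull and the matrices to $U$. Minimizing $\psi_h$ over $Q$ is then a strictly feasible problem. Duality gives $X_h\succeq0$ with

$$\langle X_h,\mathcal A(y,z)\rangle=\psi_h(y)+\gamma_h\qquad((y,z)\in Q).$$

For a linear master, replace $X_h$ by its diagonal part.

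Choose points $(0,z_0)$ and $(\lambda v,z(v))$, $v\in\mathcal V$, in $Q$. Put $Y_0=\mathcal A(0,z_0)/\lambda$ and $Y(v)=\mathcal A(\lambda v,z(v))/\lambda$. Then

$$\langle X_h,Y(v)\rangle=\psi_h(v)+\gamma_h/\lambda,\qquad\langle X_h,Y_0\rangle=\gamma_h/\lambda.\tag{2.4}$$

Each entry of $Y(\cdot)-Y_0$ lies in the span of $L$ and the $r$ components of $z(\cdot)-z_0$.

Let $T=(\sum_hX_h)^{1/2}$, with pseudoinverse $T^+$. Replace $X_h$, $Y(v)$, $Y_0$ by $T^+X_hT^+$, $TY(v)T$, $TY_0T$. This preserves (2.4), the statement about the entries, and diagonality. Now $0\preceq X_h\preceq I$, and

$$\operatorname{tr}Y(v)=\sum_h\bigl(\psi_h(v)+\gamma_h/\lambda\bigr),\qquad\operatorname{tr}Y_0\le H/\lambda.$$

So all the matrices converge along a subsequence, and $Y_0\to0$. In the limit (2.4) becomes (2.2). An upper bound on a rank is preserved under limits, which gives (2.3). ∎

The next lemma allows us to replace generic data by integers of moderate length.

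**Lemma 2.2.** Let $d<D$. The image of a polynomial map $\mathbb R^d\to\mathbb R^D$ of degree at most two lies in the zero set of a nonzero polynomial of degree at most $(2D)^D$ in each variable.

*Proof.* Put $\Delta=(2D)^D$. The polynomials in question form a space of dimension $(\Delta+1)^D$. Composition with the map sends this space linearly into one of dimension at most

$$(2D\Delta+1)^{D-1}\le(2D)^{D-1}(\Delta+1)^{D-1}<(\Delta+1)^D.$$

Hence some nonzero polynomial is sent to zero. ∎

We shall combine this with the fact that a nonzero polynomial of degree at most $\Delta$ in each variable is nonzero at some point with coordinates in $[\Delta+1]$.

## 3 A lower bound theorem

Let $a_1,\dots,a_n\in\mathbb R^p$ have positive rational components $a_{ic}$, and let $k\ge1$. The vector $y=(y_0,\dots,y_p)$ will consist of $p+1$ real polynomials in one indeterminate $\theta$, each of degree at most $2k$. We identify them with their coefficients, so that $q=(p+1)(2k+1)$. Consider the $m=(p+1)n$ linear inequalities

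$$x_c\le y_c(i)\quad(c\in[p],\ i\in[n]),\qquad -a_i^Tx\le y_0(i)\quad(i\in[n]).\tag{3.1}$$

A *word* is an element $\tau=(\tau_0,\dots,\tau_p)$ of $[n]^{p+1}$. Put $a_{i0}=1$ and

$$\varphi_\tau(y)=\sum_{c=0}^pa_{\tau_0c}\,y_c(\tau_c).\tag{3.2}$$

Since the $a_{ic}$ are positive, (3.1) is solvable for $x$ exactly when $y$ lies in the cone

$$K=\{y\mid\varphi_\tau(y)\ge0\text{ for every word }\tau\}.\tag{3.3}$$

The point with all $y_c\equiv1$ is interior to $K$. At the point with $y_c=(\theta-\tau_c)^2$ for all $c$, the form $\varphi_\tau$ vanishes and all the other forms are positive. So the facets of $K$ correspond exactly to the words.

Let $0\le r<p$ and $j=p-r$. Partitioning off $x_1,\dots,x_j$ gives the exact linear master

$$\begin{aligned}
\sum_{c=0}^ja_{\tau_0c}\,y_c(\tau_c)+\sum_{c>j}a_{\tau_0c}\,x_c&\ge0&&(\tau_0,\dots,\tau_j\in[n]),\\
x_c&\le y_c(i)&&(c>j,\ i\in[n]).
\end{aligned}\tag{3.4}$$

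It has $n^{j+1}+rn$ inequalities.

Say that $a_i$ is *near* a subspace $R\subset\mathbb R^p$ if it differs from some vector of $R$ in at most $j-1$ components. The family $a_1,\dots,a_n$ is *$(r,\rho)$-rigid* if, for every linear subspace $R$ of dimension at most $r$, there are at most $\rho$ indices $i$ for which $a_i$ is near $R$.

**Theorem 3.1.** Let $n>p$ be prime, $0\le r<p$ and $j=p-r$. If the family $a_1,\dots,a_n$ is $(r,\rho)$-rigid and $k\ge(\rho+1)(r+2)$, then the cone (3.3) satisfies

$$(n-\rho)\,n^j\ \le\ \beta_{\rm sd}(K,r)\ \le\ \beta(K,r)\ \le\ n^{j+1}+rn.\tag{3.5}$$

The upper bound is given by (3.4). For the lower bound we first construct test points in $K$. A *window* is a nonempty product $I=I_0\times\dots\times I_p\subset[n]^{p+1}$ with $|I_c|\le k$ for all $c$. Any $k$ words lie in a common window.

**Lemma 3.2.** For every window $I$ there are points $v_{c,i}\in K$, $0\le c\le p$, $i\in I_c$, such that for every word $\tau\in I$

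$$\varphi_\tau(v_{c,i})=\begin{cases}a_{\tau_0c}&\text{if }\tau_c=i,\\0&\text{otherwise,}\end{cases}\tag{3.6}$$

and such that

$$\sum_{i\in I_0}a_{ic}\,v_{0,i}=\sum_{i\in I_c}v_{c,i}\qquad(c\in[p]).\tag{3.7}$$

*Proof.* Let $\ell_{c,i}$ be the point whose $c$-th polynomial is the Lagrange polynomial equal to $1$ at $i$ and to $0$ on the rest of $I_c$, and whose other polynomials are zero. These points satisfy (3.6). For $c\in[p]$ put

$$d_c=\sum_{i\in I_c}\ell_{c,i}-\sum_{i\in I_0}a_{ic}\,\ell_{0,i},\qquad\alpha_c=\sum_{i\in I_0}a_{ic}>0.$$

Then $\varphi_\tau(d_c)=0$ for $\tau\in I$. Let $h$ be the point whose $c$-th polynomial is $\prod_{i\in I_c}(\theta-i)^2$, for $c=0,\dots,p$. Then $\varphi_\tau(h)$ is zero for $\tau\in I$ and positive for $\tau\notin I$. Define

$$v_{0,i}=\ell_{0,i}+\mu h,\qquad v_{c,i}=\ell_{c,i}+\frac{\mu\alpha_ch-d_c}{|I_c|}\quad(c\in[p]).$$

Equation (3.6) still holds. Both sides of (3.7) equal $\sum_{i\in I_0}a_{ic}\ell_{0,i}+\mu\alpha_ch$. For large $\mu$, the forms $\varphi_\tau$ with $\tau\notin I$ are positive at all these points. The points then lie in $K$. ∎

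Fix such points for every window. Let $\mathcal V\subset K$ be a finite set containing all of them and, for each facet, points of that facet which span its hyperplane. Apply Lemma 2.1 with $M=\beta_{\rm sd}(K,r)$ to obtain $X_\tau$, $Y$ and $W$. For each word $\tau$ put

$$W_\tau=\{w\in W\mid w(v)=0\text{ for all }v\in\mathcal V\text{ with }\varphi_\tau(v)=0\}.$$

By the choice of $\mathcal V$, the space $W_\tau\cap L$ consists of the multiples of $\varphi_\tau$. Hence (2.3) gives

$$\dim W_\tau\le r+1.\tag{3.8}$$

Call two words *distant* if they agree in at most $j$ places. Let

$$D_\tau=\sum_{\sigma\text{ distant from }\tau}(W_\tau\cap W_\sigma),$$

and say that $\tau$ *splits* if $\varphi_\tau\in D_\tau$.

**Lemma 3.3.** Under the assumptions of Theorem 3.1, the letter $\tau_0$ takes at most $\rho$ values on the words that split.

*Proof.* Suppose that $\mathcal T$ is a set of $\rho+1$ words that split and have different letters $\tau_0$. By (3.8), for each $\tau\in\mathcal T$ the function $\varphi_\tau$ is a sum of at most $r+1$ functions, each lying in $W_\tau\cap W_\sigma$ for some $\sigma$ distant from $\tau$. Fix these sums. They involve at most $(\rho+1)(r+2)\le k$ words, including those of $\mathcal T$. Let $I$ be a window containing all these words, and let $v_{c,i}$ be its test points.

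Define a linear map $\delta:W\to\mathbb R^p$ by

$$\delta_c(w)=\sum_{i\in I_0}a_{ic}\,w(v_{0,i})-\sum_{i\in I_c}w(v_{c,i}).$$

It vanishes on $L$ by (3.7). Hence $R=\delta(W)$ has dimension at most $r$.

Let $\tau\in\mathcal T$. Since $\varphi_\tau(v_{0,\tau_0})=1$, one of the chosen summands $w\in W_\tau\cap W_\sigma$ is nonzero at $v_{0,\tau_0}$. Scale it so that this value is $1$. By (3.6), applied to both $\tau$ and $\sigma$,

$$w(v_{c,i})=0\quad\text{unless}\quad\tau_c=\sigma_c=i.$$

In particular $\tau_0=\sigma_0$, so the two words agree in at most $j-1$ of the places $1,\dots,p$. Moreover

$$\delta_c(w)=a_{\tau_0c}-w(v_{c,\tau_c}),$$

and the last term is zero outside those places. Thus $a_{\tau_0}$ is near $R$. This holds for $\rho+1$ different indices $\tau_0$ and the same subspace $R$, contrary to rigidity. ∎

*Proof of Theorem 3.1.* Identify $[n]$ with the field of $n$ elements. Consider the Reed–Solomon words $(\pi(0),\dots,\pi(p))$, where $\pi$ is a polynomial of degree at most $j$ over this field. Since $n>p$, different polynomials give distant words. Each value of $\pi(0)$ occurs $n^j$ times. By Lemma 3.3 there is therefore a set $\mathcal C$ of at least $(n-\rho)n^j$ pairwise distant words, none of which splits.

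Let $\tau\in\mathcal C$, and write $X_\tau$ as a sum of matrices $\xi\xi^T$ with $\xi\in\mathbb R^M$. By (2.2), $\varphi_\tau$ is the sum of the nonnegative functions $\xi^TY(\cdot)\xi$. Since $Y(v)\succeq0$, each of these vectors $\xi$ satisfies

$$Y(v)\xi=0\quad\text{whenever }\varphi_\tau(v)=0.\tag{3.9}$$

Since $\tau$ does not split, one of them, say $\xi_\tau$, has $\xi_\tau^TY(\cdot)\xi_\tau\notin D_\tau$.

The vectors $\xi_\tau$, $\tau\in\mathcal C$, are linearly independent. Otherwise one of them has the form $\xi_\tau=\sum_{\sigma\in\mathcal C\setminus\{\tau\}}t_\sigma\xi_\sigma$, and then

$$\xi_\tau^TY(\cdot)\xi_\tau=\sum_{\sigma\in\mathcal C\setminus\{\tau\}}t_\sigma\,\xi_\tau^TY(\cdot)\xi_\sigma.$$

By (3.9), the function $\xi_\tau^TY(\cdot)\xi_\sigma$ lies in $W_\tau\cap W_\sigma$. So the right-hand side lies in $D_\tau$, a contradiction. Hence $M\ge|\mathcal C|$, which proves (3.5). ∎

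## 4 Systems for which partitioning is asymptotically optimal

It remains to choose the vectors $a_i$. For fixed $p$, the explicit choice

$$a_i=(1,i,\dots,i^{p-1})\tag{4.1}$$

is sufficient. The vectors near a subspace $R$ of dimension at most $r$ lie in $\binom p{j-1}$ subspaces of dimension at most $p-1$. Any $p$ of the vectors (4.1) are independent. So the family is $(r,\rho)$-rigid with $\rho=(p-1)\binom p{j-1}$. With $k=p(p+1)2^p$, Theorem 3.1 applies to all $r<p$ at once, and both ends of (3.5) are $(1+o(1))n^{j+1}$.

A count of parameters reduces $\rho$ and $k$ to polynomials in $p$.

**Lemma 4.1.** For $n>p$ there are positive integer vectors $a_1,\dots,a_n$, with components of $O(p^3\log n)$ bits, that form an $(r,r(p-r))$-rigid family for every $r=0,\dots,p-1$.

*Proof.* Suppose that $rj+1$ members of a family are near a subspace $R$, where $j=p-r$. We may enlarge $R$ to dimension exactly $r$. It has a basis matrix containing an identity matrix of order $r$, which leaves $rj$ free entries. Each of the chosen vectors is specified by $r$ coefficients and $j-1$ corrections.

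Fix the positions of the identity matrix and of the corrections. The $D=(rj+1)p$ components of the chosen vectors are then polynomials of degree at most two in

$$rj+(rj+1)(p-1)=D-1$$

parameters. By Lemma 2.2 they satisfy a nontrivial polynomial equation of degree at most $(2D)^D$ in each variable.

For each $r$ there are at most $n^{rj+1}2^{p(rj+2)}$ choices of indices and positions. Multiply the resulting polynomials over all these choices and all $r$. The product is a nonzero polynomial in the $a_{ic}$, of degree $2^{O(p^3\log n)}$ in each variable. Hence it is nonzero at a positive integer point whose coordinates have $O(p^3\log n)$ bits. That point has the required property. ∎

**Theorem 4.2.** (Worst-case optimality of partitioning.) For $p\ge1$ put $k=(\lfloor p^2/4\rfloor+1)(p+1)$ and $q=(p+1)(2k+1)$. For every prime $n>p$ there is a system $Ax\le By$, with $x\in\mathbb R^p$, $y\in\mathbb R^q$, $(p+1)n$ rows and integer coefficients of $O(p^3\log n)$ bits, whose projection $K$ satisfies

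$$n^{j+1}-j(p-j)n^j\ \le\ \beta_{\rm sd}(K,p-j)\ \le\ \beta(K,p-j)\ \le\ n^{j+1}+(p-j)n\tag{4.2}$$

for every $j=1,\dots,p$. The right-hand side is the size of the master obtained by partitioning off $x_1,\dots,x_j$.

*Proof.* Take the system (3.1) with the vectors of Lemma 4.1. The coefficients of $y$ are powers $i^t$ with $i\le n$ and $t\le2k$, so they too have $O(p^3\log n)$ bits. For $r=p-j$ we have $(rj+1)(r+2)\le k$. Now apply Theorem 3.1 with $\rho=rj$. ∎

**Corollary 4.3.**

(1) Fix $1\le j\le p$, and let $q$ be as in Theorem 4.2. Over all cones $K$ given by rational systems $Ax\le By$ with $m$ rows, the largest values of $\beta(K,p-j)$ and of $\beta_{\rm sd}(K,p-j)$ are both $\Theta(m^{j+1})$.

(2) For $p\ge2$ there are systems with $p$ continuous variables and encoding length polynomial in $p$ for which $\beta_{\rm sd}(K,p-j)\ge\frac34p^{2j+2}$ for all $j\in[p]$. Exact semidefinite masters of polynomial size for these systems retain $p-O(1)$ auxiliary variables.

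*Proof.* (1) The multipliers that eliminate $j$ variables form a cone defined in the nonnegative orthant by $j$ equations. An extreme halfline of this cone is determined by its support, which has at most $j+1$ elements. This gives the upper bound. For the lower bound, take the largest prime $n\le m/(p+1)$ and repeat rows as needed. By Bertrand's postulate $n=\Theta(m)$.

(2) Take a prime $n$ between $p^2$ and $2p^2$, and use $j(p-j)\le n/4$. ∎

## 5 An alternative construction with few master variables

In Theorem 4.2 the number $q$ is independent of $m$ but larger than $p$. We now allow the number of continuous variables to be much larger than $q$. The subproblem is

$$Bx=y,\qquad x\ge0,\quad x\in\mathbb R^N,\tag{5.1}$$

where $B$ has rank $q$. After the equations have been solved, this is an exact linear master with $N$ inequalities and $q+r=N$ variables in all.

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, and let $M\ge N\ge2/\varepsilon$ be integers. Then there is a nonnegative integer matrix $B$ with $N$ columns, with

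$$q\le C\varepsilon^{-4}(\log N)^5(\log M)^3\tag{5.2}$$

linearly independent rows, and with entries of $O(N^2\log N)$ bits, such that the cone $K=\{Bx\mid x\ge0\}$ has $\beta(K,r)>M$ whenever $q+r<(1-\varepsilon)N$.

The proof uses the quadratic inequalities of [11] and an argument about forced variables in the manner of Paturi, Pudlák and Zane [19].

*Proof.* Put

$$\eta=\varepsilon/3,\quad k=\lceil\log_2N\rceil,\quad t=\lceil(k/\eta)\ln(kM/\eta)\rceil,\quad\ell=4t,\quad s=\lceil\ell/\eta\rceil.$$

For a suitable $C$, the number $sk^2\ell^2$ is at most the right-hand side of (5.2). If $s>N$, the identity matrix satisfies the theorem vacuously. Assume therefore that $s\le N$. We need two auxiliary objects.

First, there are sequences $b^1,\dots,b^N\in[\ell]^k$ such that every box $U_1\times\dots\times U_k$ with all $|U_c|\le t$ contains $b^i$ for at most $\ell$ indices $i$. To see this, choose the sequences independently and uniformly. There are at most $2^{k\ell}$ boxes, and a given box fails with probability at most $(N4^{-k})^{\ell+1}\le2^{-k(\ell+1)}$.

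Second, there is a positive integer $N\times s$ matrix $\Gamma$ with the following property. Let $\Gamma_Z$ be the submatrix with rows in $Z\subset[N]$. If its columns lie in the span of $f$ vectors, each with at most $\ell$ nonzero components, then

$$f(s+\ell)\ge s|Z|.\tag{5.3}$$

Indeed, fix $Z$, a number $f$ violating (5.3), and the $f$ supports. Since $f<N$, there are at most $N2^{N^2}$ such choices. The offending matrices are the values of a polynomial map of degree at most two in at most $f\ell+fs+(N-|Z|)s<Ns$ parameters. Apply Lemma 2.2 and multiply the resulting polynomials. This gives a suitable $\Gamma$ with entries of $O(N^2\log N)$ bits.

Now consider the vectors in $\mathbb R^N$ whose $i$-th components are

$$\Gamma_{ih}\,\mathbf 1[b^i_c=\alpha]\,\mathbf 1[b^i_d=\alpha']\qquad(h\in[s];\ c,d\in[k];\ \alpha,\alpha'\in[\ell]).$$

Let the rows of $B$ be a maximal independent subset of these vectors. Then $q\le sk^2\ell^2$, as required.

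For $E\subset[k]\times[\ell]$, let $\nu_i$ be the number of indices $c$ with $(c,b^i_c)\in E$. For each $h\in[s]$ the vector

$$\bigl(\Gamma_{ih}(1-\nu_i)^2\bigr)_{i\in[N]}\tag{5.4}$$

is nonnegative. Expanding the square shows that it lies in the row space of $B$. It therefore lists the values, at the columns of $B$, of a linear form that is nonnegative on $K$.

Suppose that $\beta(K,r)\le M$. Apply the diagonal case of Lemma 2.1 to the columns of $B$. The diagonal entries of $Y$ give $M$ nonnegative vectors $w\in\mathbb R^N$ that span a space of dimension at most $q+r$. Every vector (5.4) is a nonnegative combination of them. Call $w$ *admissible* for $E$ if $w_i=0$ whenever $\nu_i=1$. Only admissible vectors can have positive coefficients in these combinations.

Choose $E$ at random, including each pair independently with probability $\eta/k$. The set $Z=\{i\mid\nu_i=0\}$ has expected size at least $(1-\eta)N$. For each of the $M$ vectors $w$ and each $c\in[k]$, put

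$$U_c(w)=\{b^i_c\mid w_i>0,\ (d,b^i_d)\notin E\text{ for all }d\ne c\}.$$

This set depends only on the part of $E$ outside $\{c\}\times[\ell]$. If $w$ is admissible, then $E$ misses $\{c\}\times U_c(w)$. Hence

$$\Pr\bigl[w\text{ is admissible and }|U_c(w)|>t\bigr]\le(1-\eta/k)^t\le\frac\eta{kM}.$$

The union of these $kM$ events has probability at most $\eta$, so it contributes at most $\eta N$ to the expectation of $|Z|$. Consequently there is an $E$ for which none of them occurs and $|Z|\ge(1-2\eta)N$.

Fix this $E$. If $w$ is admissible, $i\in Z$ and $w_i>0$, then $b^i$ lies in the box $U_1(w)\times\dots\times U_k(w)$. So the restriction of $w$ to $Z$ has at most $\ell$ nonzero components. On $Z$, the vectors (5.4) are the columns of $\Gamma_Z$. Choose a maximal independent set among the restrictions of the admissible vectors and apply (5.3). This gives

$$q+r\ge\frac s{s+\ell}|Z|\ge(1-\eta)(1-2\eta)N\ge(1-\varepsilon)N.\qquad∎$$

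For example, fix $\varepsilon$ and take $M=N^{\lceil\log N\rceil}$. Then $q=O(\log^{11}N)$, and for large $N$ no exact linear master of polynomial size saves more than $\varepsilon N$ variables.

## 6 Applications

We interpret Theorem 4.2 for the three kinds of master problem considered in [3]: linear, convex and integer.

(a) *Optimality cuts and aggregation.* Replace the second group of inequalities in (3.1) by $x_0\le a_i^Tx+y_0(i)$, and maximize $x_0$. This subproblem is feasible for every $y$ and has the value $\min_\tau\varphi_\tau(y)$. The section $x_0=0$ of the hypograph of this function is $K$. Hence the lower bound in (4.2) holds for every exact description of the hypograph that uses $r=p-j$ variables besides $x_0$ and $y$.

Positive scaling of the $a_i$ preserves rigidity. They may therefore be read as $n$ candidate probability distributions on $p$ scenarios. If they all coincide, the problem is separable. Dividing the indices $0,\dots,p$ into $r+1$ groups then gives a description with at most $(r+1)n^{\lceil(p+1)/(r+1)\rceil}$ inequalities. By the proof of Lemma 4.1, rigid rational families are dense. Thus an arbitrarily small perturbation of the distributions raises the necessary size to $(1+o(1))n^{p-r+1}$, for fixed $p$ and prime $n\to\infty$. Table 1 compares the exponents.

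**Table 1.** Exponent of $m$ in the size of the master, for $p=11$

| Retained variables $r$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Lower bound from counting facets | 12 | 6 | 4 | 3 | 2 | 12/11 |
| Worst case, linear or semidefinite | 12 | 11 | 10 | 9 | 7 | 2 |

(b) *Convex masters.* A second-order cone constraint of dimension $d$ is a matrix inequality of order $d$, so such constraints are already covered.

Suppose next that $K$ is the projection of a set defined by $M$ differentiable convex inequalities on $\mathbb R^{q+r}$, and that some point satisfies all of them strictly. Linearize the active inequalities at a feasible point $(0,z_0)$. The resulting linear master is valid, by convexity. Each $\varphi_\tau$ attains its minimum over the original set at $(0,z_0)$, so the Kuhn–Tucker conditions show that the linearized inequalities imply $\varphi_\tau\ge0$. The linear master is therefore exact, and $M\ge\beta(K,r)$.

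(c) *Integer masters.* Let $S=\mathbb Z^q$. Suppose that $K\cap\mathbb Z^q$ is described by $M$ rational linear inequalities with $r$ auxiliary variables, some of which may be required to be integral. By Meyer's theorem [17], the convex hull of the mixed-integer points of a rational polyhedron, if nonempty, is a polyhedron with the same recession cone. Here this hull projects onto $K$. So the recession cone of the linear relaxation is an exact linear master, and again $M\ge\beta(K,r)$.

Generating constraints only as they are needed does not avoid the bound. By the definition of $\beta_{\rm sd}$, for each $r<p$ some finite subset of $\mathbb Z^q\setminus K$ is excluded by no valid master with $r$ auxiliary variables and size below $\beta_{\rm sd}(K,r)$. Let $S$ be the union of these sets. The system (3.1) with $y\in S$ is infeasible, and every valid master with $p-j$ auxiliary variables that proves this has size at least (1.3). For fixed $p$, a procedure that starts from $O(m)$ inequalities and adds a bounded number of valid ones per step, as those of [3] do, therefore needs $\Omega(m^{j+1})$ steps.

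This last argument gives no bound on the coordinates of the points of $S$. It does not cover cuts whose validity depends on the particular set $S$, such as cuts special to zero–one variables.

Two questions remain open. The first is the least $q$ for which the exponents of Theorem 4.2 hold. By the upper bound theorem [16], a polyhedron in $\mathbb R^{p+q}$ with $m$ facets has $O(m^{\lfloor(p+q)/2\rfloor})$ faces. The case $j=p$ therefore requires $q\ge p+2$, while our construction uses $O(p^4)$. The second is whether Theorem 5.1 extends to semidefinite masters.
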